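\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{A Brownian Limit for a Heavy Piston of Fixed Mass\\ in a One-Dimensional Ideal Gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piston of mass $M$ moves on the line and collides elastically with an infinite ideal gas of unit-mass particles in thermal equilibrium. We prove that for every fixed $M\ge 10^5$ its diffusively rescaled trajectory converges to a nondegenerate Brownian motion. The rescaled variance converges at a polynomial rate, and the rescaled displacement approaches the Gaussian law at a polynomial rate in Kolmogorov--Smirnov distance. The dynamics is deterministic, all recollisions are kept, and neither the mass nor the density varies with the time scale. To our knowledge, the only fixed mass for which a Brownian limit was known is the exactly solvable case $M=1$ of Harris and Spitzer.
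\end{abstract}

\section{Introduction}

The velocities in a large ideal gas at equilibrium follow Maxwell's Gaussian law. This is a static property of the energy sphere, and Samani \cite{Samani} recently gave an explicit Kolmogorov--Smirnov bound for it, in a note that grew out of discussions of the piston. We study the corresponding dynamical question. If a piston of mass $M$ is immersed in a one-dimensional ideal gas of unit-mass particles, do Newton's laws make its displacement $Q(t)$ Gaussian as well? This model of Brownian motion is known as the Rayleigh gas; see the surveys \cite{BGST,CLS}.

For $M=1$ a collision only exchanges velocities, and Harris \cite{Harris} and Spitzer \cite{Spitzer} proved that $Q(Tt)/\sqrt T$ converges to a Brownian motion. For other masses, a particle that has struck the piston may be caught by it again much later, and these recollisions give the motion a long memory. Holley \cite{Holley} obtained an Ornstein--Uhlenbeck limit by letting $M$ grow in proportion to $T$, and Sz\'asz and T\'oth \cite{ST87} obtained a Brownian limit when $T^{1/2+\epsilon}\ll M\ll T$. For fixed $M$, Sinai and Soloveichik \cite{SS} and Sz\'asz and T\'oth \cite{ST86} showed in 1986 that $\sqrt T$ is the correct scale and gave upper and lower bounds for the asymptotic variance. As far as we know, neither a Gaussian limit nor the existence of a limiting variance has since been proved for any fixed $M\ne1$. The problem and the numerical work on it are discussed in \cite{BTT}.

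Theorem \ref{th:main} settles both questions for every fixed $M\ge10^5$, with polynomial error bounds. It follows from Theorem \ref{th:dec}, which says that on the diffusive scale the future displacement of the piston is nearly independent of its past.

Section \ref{sec:main} defines the model and states the two theorems. Section \ref{sec:sketch} explains the method and lists the standard facts we use. The lemmas are in Section \ref{sec:lemmas}, the theorems are proved in Section \ref{sec:proofs}, and two computations are left to an Appendix.

\section{Main Results}\label{sec:main}

Let $\phi$ and $\Phi$ be the standard Gaussian density and CDF. We choose units in which the particle mass, the density and the temperature equal $1$. At time $0$ the positions and velocities $(x,v)$ of the gas particles form a Poisson process $\Pi$ on $\R^2$ with intensity $\mu=\phi(v)\,dx\,dv$. The piston starts at $Q(0)=0$ with an independent velocity $V$ of law $\gamma=N(0,1/M)$.

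Everything moves freely between collisions. Gas particles pass through one another, which up to relabeling is the same as colliding elastically. When a particle meets the piston with relative velocity $w=v-V$, the two velocities become
\begin{equation}\label{rule}
V'=V+\kappa w,\qquad v'=V'-w=v-(2-\kappa)w,\qquad \kappa=\frac2{M+1}.
\end{equation}
We write $Q(t)$ and $V_t$ for the position and velocity of the piston at time $t\in\R$.

\begin{theorem}[Brownian Limit]\label{th:main}
Fix $M\ge10^5$. There is a constant $\sigma=\sigma(M)>0$, with $\sqrt{\pi/8}\le\sigma^2\le\sqrt{2/\pi}$, such that as $T\to\infty$ the process $(Q(Tt)/\sqrt T)_{t\ge0}$ converges in law in $C[0,\infty)$ to $\sigma$ times a standard Brownian motion. Moreover, there is $C=C(M)$ such that for all $t\ge1$,
\begin{align}
\left|\frac{\E Q(t)^2}{t}-\sigma^2\right|&\le Ct^{-1/2000},\label{varrate}\\
\sup_{y\in\R}\left|\Pr\left(\frac{Q(t)}{\sigma\sqrt t}\le y\right)-\Phi(y)\right|&\le Ct^{-1/12500}.\label{ksrate}
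\end{align}
\end{theorem}
\begin{proof} See Section \ref{sec:proofs}. \end{proof}

The two bounds on $\sigma^2$ are those of \cite{SS,ST86}. The new assertions rest on the following estimate.

\begin{theorem}[Decoupling]\label{th:dec}
Fix $M\ge10^5$. There is $C=C(M)$ such that for all $T\ge1$, $s\in[0,T]$ and $\xi\in\R$, and every complex-valued function $B$ of the path $(Q(t))_{-T\le t\le0}$ with $|B|\le1$,
\begin{equation}\label{dec}
\left|\E\big[Be^{i\xi Q(s)}\big]-\E B\;\E e^{i\xi Q(s)}\right|\le C\left(T^{-1/1000}+|\xi|\,T^{0.49}\right).
\end{equation}
\end{theorem}
\begin{proof} See Section \ref{sec:proofs}. \end{proof}

\begin{remark}
Neither the exponents nor the threshold $10^5$ have been optimized. The proof does need a heavy piston, because Lemma \ref{lem:forget} loses a factor $T^{114/M}$. It does not cover the masses $M<10^5$.
\end{remark}

\section{Proof Sketch}\label{sec:sketch}

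Identify a point $(x,v)$ with the line $s\mapsto x+vs$. Since the piston moves diffusively, almost all lines can be sorted in advance into those that cannot meet its past and those that cannot meet its future.

\begin{definition}\label{def:regions}
Given $T$, put $\Lambda=\log^2T$, $\ell=\sqrt{6\log T/M}$ and $\rho(x,v)=|x|\min(|v|,1)$. The \emph{incoming}, \emph{outgoing}, \emph{hyperbolic} and \emph{fast incoming} regions are
\begin{align*}
\cI&=\{xv<0,\ \rho>\Lambda^2\}, & \cO&=\{xv>0,\ \rho>\Lambda^2\},\\
\cH&=\{\rho\le\Lambda^2\}, & \cF&=\{xv<0,\ |v|>\ell\}.
\end{align*}
\end{definition}

Expanding $(|x|+|vs|)^2$ shows that
\begin{equation}\label{parab}
|x+vs|>\Lambda\sqrt{1+|s|}\quad\text{if } (x,v)\in\cO,\ s\ge0,\quad\text{or if } (x,v)\in\cI,\ s\le0.
\end{equation}
So the past and the future communicate through $V$ and the particles in $\cH$. Few of these particles are within reach of the piston, but each could change the whole future trajectory. We show that their effect on its \emph{law} is small. To do so we average $e^{i\xi Q(s)}$ over the particles in $\cF$, obtaining a function $u_s$ of the remaining data, and proceed in three steps.

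First, a heavy piston almost never reaches speed $\ell$ before time $2T$. The particles in $\cF$ therefore act on it as a Markovian noise, with rate $T^{-O(1/M)}$. A bounded martingale has bounded expected quadratic variation. It follows that the squared sensitivity of $u_s$ to the piston's velocity, integrated over all $s\le 2T$, is at most $T^{O(1/M)}$.

Second, we expand the effect of one added particle as a sum over its collisions, each of which only changes the piston's velocity. Combined with the first step, this bounds the total influence of the particles in $\cH$ by $T^{O(1/M)}$. That just fails to be useful.

Third, we gain a power of $T$ that does not depend on $M$. The trajectory of a gas particle is convex or concave, so a particle from $\cH$ can collide at a late time only if the piston is then close to a record. Conservation laws express the piston's past path as a sum of two random walks, one of which is read from the present \emph{outgoing} particles. A suitable combination of the laws makes that walk more than four times as large as the other. A record then forces a rare event for the outgoing particles. These particles never return, so the event is essentially independent of the sensitivity of $u_s$.

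We now list the facts that we use without proof. Let $\Pi_t$ be the gas at time $t$, with positions measured from $Q(t)$, and let $\check\Pi$ be $\Pi$ with all velocities reversed.

\medskip\noindent\textbf{(S) Stationarity} \cite{SS,ST86}. Almost surely the dynamics exists for all times, with finitely many collisions in bounded time intervals, all of them binary. The process $(V_t,\Pi_t)$ is stationary. The state $(-V_t,\check\Pi_t)$ has the equilibrium law and generates the path $r\mapsto Q(t-r)-Q(t)$.

\medskip\noindent\textbf{(C) Collision rate.} As usual for a stationary billiard flow, collisions are distributed according to the flux measure. If $v_{t-}$ is the velocity of the colliding particle just before time $t$ and $\Pi_t^!$ consists of the other particles, then for $F\ge0$,
\[
\E\sum_{\text{collision times }t}F(t,V_{t-},v_{t-},\Pi_t^!)=\iint \E\big[\,|v-V|\,F(t,V,v,\Pi)\big]\phi(v)\,dv\,dt.
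\]
The linear involution \eqref{rule} preserves $|v-V|$ and the measure $\gamma(dV)\phi(v)\,dv$.

\medskip\noindent\textbf{(E) Exploration.} The piston's path up to a stopping time is unaffected by lines that do not meet it. The strong Markov property of Poisson processes at stopping sets \cite{Rozanov,LPY} therefore applies. Given the path and the lines of $\Pi$ that meet it, the rest of $\Pi$ is Poisson with intensity $\mu$ on the set of lines that miss the path. The same holds within a fixed region of $\R^2$ after conditioning on the particles outside that region.

\medskip\noindent\textbf{Poisson calculus} \cite{LP}. Mecke's formula states that $\E\sum_{z\in\Pi}F(z,\Pi-\delta_z)=\int\E F(z,\Pi)\,\mu(dz)$ for $F\ge0$. With $D_zF(\Pi)=F(\Pi+\delta_z)-F(\Pi)$, the Poincar\'e inequality gives, for bounded $F$ and any region $\cD$,
\begin{equation}\label{poinc}
\Var\E\big[F\,\big|\,\Pi|_{\cD}\big]\le\int_{\cD}\E|D_zF|^2\,\mu(dz).
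\end{equation}

\noindent\textbf{Strong approximation} \cite{KMT}. A centered random walk $Z$ whose steps have variance $\eta^2$ and an exponential moment can be coupled with a Brownian motion $W$ so that $\Pr(\max_{k\le n}|Z_k-\eta W_k|>C\log n+y)\le Ce^{-y/C}$ for all $n$ and $y>0$.

\section{Lemmas}\label{sec:lemmas}

From now on $M\ge10^5$ is fixed, constants may depend on $M$, and $T$ is large in terms of $M$. An event is \emph{overwhelming} if its complement has probability $O(T^{-p})$ for every $p$. Let $\cC(s,t)$ be the set of particles that collide with the piston during $[s,t]$. A particle belongs to $\cC(s,t)$ exactly when its line at time $s$ meets the piston's path during $[s,t]$, and also exactly when its line at time $t$ does.

The first three lemmas compare the incoming and outgoing fluxes at the piston. This idea is due to \cite{SS,ST86}. We give proofs because we need strong error bounds.

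\begin{lemma}[Diffusive Bounds]\label{lem:diff}
For $t>0$ we have $\E\exp\big(|Q(t)|/(4\sqrt t)\big)\le C$. For $t\ge1$ we have $\E|\cC(0,t)|^2\le Ct^2$.
\end{lemma}

\begin{proof}
For $t\le1$, use $|Q(t)|/\sqrt t\le t^{-1}\int_0^t|V_s|\,ds$ and Jensen's inequality. For $t\ge1$, let $h(v)=\max_{0\le s\le t}(Q(s)-vs)$ and
\[
K=\{0<x\le h(v)\},\qquad K'=\{0<x\le h(v)-Q(t)+vt\}.
\]
Both $\Pi(K)$ and $\Pi_t(K')$ count the particles of $\cC(0,t)$ to the right of the piston. Since $\mu(K)-\mu(K')=Q(t)$,
\[
Q(t)=\big(\Pi_t(K')-\mu(K')\big)-\big(\Pi(K)-\mu(K)\big).
\]
By (S), the two terms have the same law. Call the second one $\Delta$.

For a fixed $U\subset\{x>0\}$ of finite measure, $\exp(\lambda\Pi(U)-(e^\lambda-1)\mu(U))$ has mean $1$. By (E), this remains true with $U\cap K$ in place of $U$. Fatou's lemma gives $\E\exp(\lambda\Delta-\lambda^2\mu(K))\le1$ for $|\lambda|\le1$. Also $\mu(K)\le t+\int_0^t|V_s|\,ds$, so $\E e^{\mu(K)/t}\le C$ by Jensen's inequality. Taking $\lambda=\pm t^{-1/2}$ and applying Cauchy--Schwarz yields $\E e^{|\Delta|/(2\sqrt t)}\le C$. The first claim follows by another use of Cauchy--Schwarz. The second follows from $\Pi(K)=\Delta+\mu(K)$ and left--right symmetry.
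\end{proof}

\begin{lemma}[Regularity]\label{lem:reg}
Let $\cH^*=\{|x|\le T^2,\ \rho\le2\Lambda^2\}$. The following statements hold together on an overwhelming event, which we call the regular event.
\begin{enumerate}
\item[(R1)] $|Q(t)-Q(s)|\le\Lambda\sqrt{1+|t-s|}$ for all $s,t\in[-3T,3T]$.
\item[(R2)] For each integer $k\in[0,3T]$ we have $|V_k|\le\Lambda$, and every $(x,v)\in\Pi_k$ with $|x+vr|\le T$ for some real $|r|\le3T$ has $|v|\le\Lambda$.
\item[(R3)] For all integers $k\in[0,3T]$, $|r|\le3T$ and $|y|\le T$, at most $\Lambda^4$ points $(x,v)\in\Pi_k$ satisfy $(x+vr-y,v)\in\cH^*$.
\end{enumerate}
Moreover, $\tau=\inf\{t\ge0:|V_t|\ge\ell\}$ satisfies $\Pr(\tau\le2T)\le C\ell T^{-2}$.
\end{lemma}

\begin{proof}
For (R1), use Lemma \ref{lem:diff} at integer times, the exponential moment of $\int_k^{k+1}|V_s|\,ds$ in between, and a union bound. The lines excluded in (R2) have measure $O(T^2e^{-\Lambda^2/2})$. In (R3) the count is Poisson with mean $\mu(\cH^*)=O(\Lambda^2\log T)$. Finally, by (C),
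\[
\Pr(\tau\le2T)\le\gamma(|V|\ge\ell)+2T\int_{|V|\ge\ell}(|V|+1)\,\gamma(dV),
\]
and $e^{-M\ell^2/2}=T^{-3}$.
\end{proof}

For $a\in\R$ and $r\ge0$, define
\[
Z_a(r;\Pi)=\sum_{(x,v)\in\Pi:\ 0\le -x/v\le r}(v+a\sgn v).
\]
This sum runs over the lines that cross the origin during $[0,r]$. It is a centered compound Poisson process in $r$, with variance per unit time
\begin{equation}\label{eta}
\eta_a^2=\int|v|(|v|+a)^2\phi(v)\,dv=2m+2a+ma^2,\qquad m=\sqrt{2/\pi}.
\end{equation}

\begin{lemma}[Conservation]\label{lem:cons}
Fix $a\in\R$. On an overwhelming event, for all integers $0\le s\le t\le2T$,
\begin{equation}\label{cons}
2a\big(Q(t)-Q(s)\big)=Z_a(t;\Pi)-Z_a(s;\Pi)+Z_{-a}(t-s;\check\Pi_t)+O(\Lambda^2T^{1/4}).
\end{equation}
The implied constant may depend on $a$.
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to $O(\Lambda^2T^{1/4})$ on an overwhelming event. Let $v_i(t)$ be the velocity of particle $i$, and let $\epsilon_i$ be $1$ or $-1$ according as it lies to the right or left of the piston. We first show that
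\begin{equation}\label{oneside}
\sum_{i\in\cC(0,t)}\big(v_i(0)-a\epsilon_i\big)\approx Z_a(t;\Pi)-(m+a)Q(t).
\end{equation}
Put
\[
H(y)=\sum_{(x,v)\in\Pi}(|v|+a)\big(\one_{\{x+vt>y\}}-\one_{\{x>0\}}\big).
\]
Then $H(0)=Z_a(t;\Pi)$, and $H(y)-H(0)$ is a compound Poisson process in $y$ with mean $-(m+a)y$. By (R1), $|Q(t)|\le2\Lambda\sqrt T$. The maximal form of Bernstein's inequality on this range of $y$ shows that the right side of \eqref{oneside} is $\approx H(Q(t))$.

Now compare $H(Q(t))$ with the left side, on the regular event. A line that misses the path during $[0,t]$ contributes to neither. For a line $(x,v)$ that meets it, set $x'=x+vt-Q(t)$. By \eqref{parab} and (R1), $(x,v)\notin\cO$ and $(x',v)\notin\cI$. If neither point is in $\cH$, then $xv<0<x'v$, and the line contributes $v+a\sgn v$ to both expressions. By (R2) and (R3), at most $2\Lambda^4$ lines remain, each of speed at most $\Lambda$. This proves \eqref{oneside}.

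A particle in $\cC(0,s)\cap\cC(s,t)$ lies in $\cH$ at time $s$, because its line at that time meets both the past and the future path. There are at most $\Lambda^4$ such particles, each of speed at most $\Lambda$ at time $s$. All other particles of $\cC(s,t)$ have $v_i(s)=v_i(0)$. Subtracting \eqref{oneside} at $s$ from \eqref{oneside} at $t$ therefore gives
\[
\sum_{i\in\cC(s,t)}\big(v_i(s)-a\epsilon_i\big)\approx Z_a(t;\Pi)-Z_a(s;\Pi)-(m+a)\big(Q(t)-Q(s)\big).
\]
Applying \eqref{oneside} to $(-V_t,\check\Pi_t)$, with $-a$ in place of $a$, gives
\[
\sum_{i\in\cC(s,t)}\big(-v_i(t)+a\epsilon_i\big)\approx Z_{-a}(t-s;\check\Pi_t)+(m-a)\big(Q(t)-Q(s)\big).
\]
By conservation of momentum, the two left sides add up to $M(V_t-V_s)=O(\Lambda)$. A union bound over $s$ and $t$ finishes the proof.
\end{proof}

The next lemma supplies the gain described in the third step of the sketch. Put $T_1=T^{0.97}$.

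\begin{lemma}[Late Collisions]\label{lem:late}
There is a set $A$ of gas configurations, determined by the restriction to $\cO$, with $\Pr(\Pi\in A)\le T^{-1/250}$ and the following property. With probability at least $1-T^{-1/40}$, we have $\Pi_t\in A$ at every time $t\in[T_1,2T]$ at which the piston collides with a particle that started outside $\cI$.
\end{lemma}

\begin{proof}
Let $b=\lceil T^{0.52}\rceil$, $n=\lfloor T^{0.44}\rfloor$ and $\beta=\sqrt{(\log n)/2}$. For a path $Z$ with $Z(0)=0$, define
\begin{equation}\label{Jdef}
J(Z)=\sup\Big\{\sum_{j=1}^n f_j\,\frac{Z(jb)-Z((j-1)b)}{\sqrt b}\ :\ f_1\ge\dots\ge f_n\ge0,\ \sum_jf_j^2\le1\Big\}.
\end{equation}
This functional is subadditive and positively homogeneous. Summation by parts shows that it is increasing in $Z$, and that
\begin{equation}\label{Jlip}
|J(Z)-J(Z')|\le b^{-1/2}\max_{j\le n}|Z(jb)-Z'(jb)|.
\end{equation}
On the path $r\mapsto\theta r$, with $\theta\ge0$, it equals $\theta\sqrt{nb}$.

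For a Brownian motion $W$, the variable $J(W)$ is a $1$-Lipschitz function of $n$ independent standard Gaussians, and $\E J(W)=\beta+O(1)$ by Appendix \ref{app:J}. Gaussian concentration, strong approximation and \eqref{Jlip} imply that for fixed $a$ and $\delta>0$,
\begin{equation}\label{Jconc}
\Pr\left(\big|J(\pm Z_a(\cdot\,;\Pi))-\eta_a\beta\big|\ge\delta\eta_a\beta-1\right)\le n^{-\delta^2/4+o(1)}.
\end{equation}
We use $a=\pm\sqrt2$ and abbreviate $\eta_\pm=\eta_{\pm\sqrt2}$. By \eqref{eta},
\begin{equation}\label{ratio}
\frac{\eta_+^2}{\eta_-^2}=\frac{2+\sqrt\pi}{2-\sqrt\pi}>16.
\end{equation}

\emph{The set $A$.} Let $X_\Pi(r)=Z_{\sqrt2}(r;\check\Pi)$. This is a sum over the lines of $\Pi$ that crossed the origin during $[-r,0]$. Let $X^\circ_\Pi$ be the same sum restricted to the points of $\Pi$ in $\cO$, and set
\[
A=\big\{\Pi:\ \min\big(J(X_\Pi^\circ),J(-X_\Pi^\circ)\big)\le\tfrac45\eta_+\beta\big\}.
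\]
On the regular event, for all real $t\in[0,2T]$, with $k=\lfloor t\rfloor$, and all integers $0\le r\le T$,
\begin{equation}\label{Xclose}
|X^\circ_{\Pi_t}(r)-X_{\Pi_k}(r)|\le C\Lambda^5.
\end{equation}
Indeed, at most $\Lambda^4$ particles collide during $[k,k+1]$. Their speeds are at most $\Lambda$ at both ends of this interval, and hence throughout it, since by \eqref{rule} the velocity of each gas particle is monotone in time. Any other particle counted in either sum has speed at most $\Lambda$ by (R2). It moves by at most $3\Lambda$ relative to the piston during $[k,t]$. If $(x,v)$ is its state in $\Pi_k$, it is therefore counted in both sums unless $(x,v)$ or $(x-vr,v)$ lies in $\cH^*$. Now (R3) gives \eqref{Xclose}.

Combining \eqref{Xclose} at $t=0$ with \eqref{Jlip} and \eqref{Jconc}, we get
\[
\Pr(\Pi\in A)\le n^{-1/100+o(1)}=T^{-0.0044+o(1)}\le T^{-1/250}.
\]

\emph{A late collision is close to a record.} Work on the regular event. Suppose that a particle starting at $(x,v)\notin\cI$ collides at time $t\in[T_1,2T]$. We take $x>0$; the case $x<0$ is the same with signs reversed. By \eqref{rule}, each collision increases the velocity of this particle, so its trajectory $q$ is convex. Also $q\ge Q$ and $q(t)=Q(t)$.

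We must have $x\le\Lambda^2\sqrt t$. Otherwise $(x,v)\notin\cI$ forces $v\ge-t^{-1/2}$, and then $Q(t)\ge x+vt>(\Lambda^2-1)\sqrt t$, contrary to (R1). Convexity now gives
\begin{equation}\label{record}
Q(t-r)-Q(t)\le\frac rt\big(x-Q(t)\big)\le\frac{2\Lambda^2r}{\sqrt{T_1}},\qquad0\le r\le t.
\end{equation}

\emph{A record forces $A$.} Let $Y=Z_{-\sqrt2}(\cdot\,;\Pi)$ and $k=\lfloor t\rfloor$. Let $k'$ be the largest multiple of $\lfloor\sqrt T\rfloor$ not exceeding $k$, and put $Y_{k'}(r)=Y(k'-r)-Y(k')$. Note that $k'\ge nb$. By Bernstein's inequality, on an overwhelming event $Y$ changes by at most $\Lambda T^{1/4}$ between any two integer times in $[0,2T]$ at distance at most $\sqrt T$. Lemma \ref{lem:cons} with $a=-\sqrt2$ gives, on a further overwhelming event,
\[
X_{\Pi_k}(r)=2\sqrt2\,\big(Q(k-r)-Q(k)\big)+Y(k-r)-Y(k)+O(\Lambda^2T^{1/4}).
\]
Using (R1), \eqref{Xclose} and \eqref{record}, we conclude that for integers $0\le r\le nb$,
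\[
X^\circ_{\Pi_t}(r)\le Y_{k'}(r)+\frac{6\Lambda^2r}{\sqrt{T_1}}+C\Lambda^2T^{1/4}.
\]
Both $\Lambda^2\sqrt{nb/T_1}$ and $\Lambda^2T^{1/4}/\sqrt b$ tend to zero, so $J(X^\circ_{\Pi_t})\le J(Y_{k'})+o(1)$.

If $\Pi_t\notin A$, then \eqref{ratio} implies $J(Y_{k'})\ge\frac{16}5\eta_-\beta$. For each fixed $k'$, the path $Y_{k'}$ has the law of $Z_{-\sqrt2}$. By \eqref{Jconc} with $\delta=11/5$, the last inequality has probability at most $n^{-1.21+o(1)}=T^{-0.5324+o(1)}$. There are $O(\sqrt T)$ values of $k'$ and two signs. The total failure probability is thus at most $T^{-0.0324+o(1)}\le T^{-1/40}$.
\end{proof}

We now fix $\xi\in\R$; no constant below depends on it. With $\tau$ as in Lemma \ref{lem:reg}, define for $0\le s\le2T$
\[
G_s=e^{i\xi Q(s)}\one_{\{\tau>s\}},\qquad u_s(V,\Pi)=\E\big[G_s\,\big|\,V,\Pi|_{\cF^c}\big],\qquad g_s=u_s-\int u_s(V_1,\Pi)\,\gamma(dV_1).
\]
Here $u_s$ is obtained by integrating over the particles in $\cF$. We have $|u_s|\le1$, and $u_s=0$ when $|V|\ge\ell$. The function $u_s$ ignores the points in $\cF$. It also ignores particles that move away from the piston with speed greater than $\ell$, since these cannot collide up to time $\tau$. Let $\cG_t$ be generated by $V$, $\Pi|_{\cF^c}$ and $(V_s)_{0\le s\le t}$.

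\begin{lemma}[Restarting]\label{lem:restart}
Let $\zeta$ be a stopping time with $\zeta\le\tau\wedge S$, where $S\le2T$. Given $\cG_\zeta$, the particles that started in $\cF$ and have not yet collided form, as seen from the piston, a Poisson process of intensity $\mu|_{\cF}$. Moreover,
\begin{equation}\label{markov}
\E[G_S\,|\,\cG_\zeta]=e^{i\xi Q(\zeta)}u_{S-\zeta}(V_\zeta,\Pi_\zeta).
\end{equation}
Before $\tau$, first collisions of particles from $\cF$ have intensity $|v-V_{t-}|\,\phi(v)\one_{\{|v|>\ell\}}\,dv\,dt$.
\end{lemma}

\begin{proof}
Before $\tau$, every line in $\cF$ approaches the piston monotonically until it meets it. So the lines of $\cF$ that miss the path on $[0,\zeta]$ fill exactly the region $\cF$ as seen from the piston at time $\zeta$, and those of velocity $v$ are swept up at speed $|v-V_t|$. The first and last assertions follow from (E).

The states of all other particles are $\cG_\zeta$-measurable, since the velocity of a colliding particle can be read from the jump of $V$. If $\zeta<\tau$, none of them lies in $\cF$. Indeed, a particle on the right leaves a collision with $v'>V'>-\ell$, and symmetrically on the left. This proves \eqref{markov} for $\zeta<\tau$. For $\zeta=\tau$ both sides vanish.
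\end{proof}

\begin{lemma}[Forgetting the Velocity]\label{lem:forget}
$\displaystyle\int_0^{2T}\E|g_s|^2\,ds\le CT^{114/M}$.
\end{lemma}

\begin{proof}
Consider the martingale $L_t=\E[G_{2T}\,|\,\cG_t]$ up to time $\tau\wedge2T$. Since $|L_t|\le1$, the sum of its squared jumps has mean at most $1$.

Suppose that before $\tau$ a particle hits the piston with relative velocity $w$, where $2\ell\le|w|\le5\ell$. Its velocity $V_{t-}+w$ exceeds $\ell$ in modulus and has the sign of $w$, so it comes from $\cF$. After the collision, either $|V_t|\ge\ell$ or the particle recedes with speed $|V_t-w|>\ell$. In both cases $u$ ignores it. By \eqref{markov}, the martingale jumps to $e^{i\xi Q(t)}u_{2T-t}(V_{t-}+\kappa w,\Pi_{t-})$. These collisions have intensity at least $2\ell\phi(6\ell)\,dw\,dt$.

For a function $f$ of the piston's velocity, put
\begin{equation}\label{Edef}
\cE(f)=\int_{|V|<\ell}\gamma(dV)\int_{2\ell\le|w|\le5\ell}|f(V+\kappa w)-f(V)|^2\,dw.
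\end{equation}
For almost every $t<\tau$ we have $L_{t-}=L_t=e^{i\xi Q(t)}u_{2T-t}(V_t,\Pi_t)$. The compensation formula therefore gives
\[
2\ell\phi(6\ell)\ \E\int_0^{\tau\wedge2T}\!\!\int_{2\ell\le|w|\le5\ell}\big|u_{2T-t}(V_t+\kappa w,\Pi_t)-u_{2T-t}(V_t,\Pi_t)\big|^2\,dw\,dt\le1.
\]
The inner integral is at most $24\ell$. By Lemma \ref{lem:reg}, replacing $\tau\wedge2T$ by $2T$ changes the expectation by $O(\ell^2/T)$. Stationarity then yields
\[
\int_0^{2T}\E\,\cE\big(u_s(\cdot,\Pi)\big)\,ds\le Ce^{18\ell^2}.
\]
Appendix \ref{app:P} shows that $\Var_\gamma f\le Ce^{\ell^2}\cE(f)+CT^{-3}$ whenever $|f|\le1$. Since $e^{19\ell^2}=T^{114/M}$, the lemma follows.
\end{proof}

The last lemma combines Lemmas \ref{lem:late} and \ref{lem:forget} through a replacement argument of Lindeberg type.

\begin{lemma}[Influence of One Particle]\label{lem:infl}
Let $\cD=\R^2\setminus(\cI\cup\cF)$. For every $S\in[0,2T]$,
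\[
\int_{\cD}\E|D_zu_S|^2\,\mu(dz)\le C\ell\int_{(S-T_1)^+}^S\E|g_s|^2\,ds+C\ell\,T^{114/M-1/250}.
\]
\end{lemma}

\begin{proof}
Add a tagged particle at $z\in\cD$, and let $Q$, $V_t$, $\tau$ and $\cG_t$ refer to the enlarged system. Let $t_1<\dots<t_\nu$ be the collision times of the tagged particle in $[0,\tau\wedge S]$. Write $w_k$ for the relative velocity at time $t_k$ and $\Pi^!_{t_k}$ for the other particles. Call the $k$th collision \emph{admissible} if $t_k<T_1$ or $\Pi^!_{t_k}\in A$. Let $\nu'\le\nu$ be the largest integer such that the first $\nu'$ collisions are all admissible.

Let $G^{(k)}$ be the value of $G_S$ when the tagged particle is deleted just after its $k$th collision, and let $G^{(0)}$ be the value without it. By Mecke's formula and (C), for almost every $z$ these modified evolutions are almost surely well defined and $\E\nu<\infty$. We have
\[
D_zu_S=\E\big[G^{(\nu)}-G^{(0)}\,\big|\,\cG_0\big].
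\]
The evolutions defining $G^{(k)}$ and $G^{(k-1)}$ have the same piston path until $t_k$. From then on they contain the same gas $\Pi^!_{t_k}$, with piston velocities $V_{t_k}$ and $V_{t_k-}$ respectively. The event $\{k\le\nu'\}$ is known at time $t_k$. Lemma \ref{lem:restart} therefore gives
\[
\E\big[G^{(\nu')}-G^{(0)}\,\big|\,\cG_0\big]=\E\Big[\sum_{k\le\nu'}e^{i\xi Q(t_k)}d_k\,\Big|\,\cG_0\Big],
\]
where
\[
d_k=u_{S-t_k}(V_{t_k},\Pi^!_{t_k})-u_{S-t_k}(V_{t_k-},\Pi^!_{t_k}).
\]

We claim that $\sum_{k\le\nu}|w_k|\le4\ell$. Suppose that the tagged particle is on the right. Its velocity starts at or above $-\ell$, because $z\notin\cF$. It increases by $(2-\kappa)|w_k|\ge|w_k|$ at time $t_k$, and it is still below $\ell$ just before $t_\nu$. Hence $\sum_{k<\nu}|w_k|\le2\ell$ and $|w_\nu|\le2\ell$. The other side is symmetric. Cauchy--Schwarz with the weights $|w_k|$ now gives
\begin{equation}\label{split}
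\E|D_zu_S|^2\le8\ell\ \E\sum_{k\le\nu'}\frac{|d_k|^2}{|w_k|}+8\Pr(\nu'<\nu).
\end{equation}
We integrate each term over $z\in\cD$ using Mecke's formula.

\emph{The second term.} The integral of $\Pr(\nu'<\nu)$ is at most the expected number of particles of the equilibrium system that start in $\cD$ and collide at some $t\in[T_1,2T]$ with $\Pi_t\notin A$. By Lemma \ref{lem:late}, this number is zero with probability at least $1-T^{-1/40}$. On the regular event it is at most $\Lambda^4$, since such particles start in $\cH^*$. It never exceeds $|\cC(0,2T)|$. By Lemma \ref{lem:diff} and Cauchy--Schwarz, its mean is at most $C\Lambda^4T^{-1/40}$.

\emph{The first term.} We bound the resulting sum by a sum over all collisions of the equilibrium system at times $t\le S$ with $t<T_1$ or $\Pi^!_t\in A$. When we apply (C), the weight $1/|w_k|$ cancels the collision rate. Hence
\begin{align*}
\int_{\cD}\E\sum_{k\le\nu'}\frac{|d_k|^2}{|w_k|}\,\mu(dz)
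&\le\int_0^S\!\!\int\E\Big[\big|g_{S-t}(V',\Pi)-g_{S-t}(V,\Pi)\big|^2\one_{\{t<T_1\text{ or }\Pi\in A\}}\Big]\phi(v)\,dv\,dt\\
&\le4\int_{(S-T_1)^+}^S\E|g_s|^2\,ds+4\int_0^S\E\big[|g_s|^2\one_{\{\Pi\in A\}}\big]\,ds.
\end{align*}
In the last step we used that $V'$, like $V$, has law $\gamma$ and is independent of $\Pi$.

Let $\Gamma$ be the event that $|Q(t)|\le\Lambda\sqrt{1+t}$ on $[0,s]$. By \eqref{parab}, the variable $G_s\one_\Gamma$ does not depend on $\Pi|_{\cO}$. Since $\Gamma$ is overwhelming, $g_s$ is within $O(T^{-2})$ in $L^2$ of a function that is independent of $\{\Pi\in A\}$. Consequently
\[
\E\big[|g_s|^2\one_{\{\Pi\in A\}}\big]\le4\Pr(\Pi\in A)\,\E|g_s|^2+CT^{-4}.
\]
By Lemmas \ref{lem:late} and \ref{lem:forget}, the integral of this over $s$ is at most $CT^{114/M-1/250}$. Substituting into \eqref{split} completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{th:main} and \ref{th:dec}}\label{sec:proofs}

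\begin{proof}[Proof of Theorem \ref{th:dec}]
By enlarging $C$ we may assume that $T$ is large. Averaging over $S\in[s,s+T^{0.98}]$ and using Lemma \ref{lem:forget}, we find such an $S$ with
\[
\E|g_S|^2+\int_{(S-T_1)^+}^S\E|g_r|^2\,dr\le C\,\frac{1+T_1}{T^{0.98}}\,T^{114/M}\le CT^{114/M-1/100}.
\]
Let $\mathcal P$ be generated by $V$ and $\Pi|_{\cD}$. Since $\cD\subset\cF^c$, we have $\E[G_S|\mathcal P]=\E[u_S|\mathcal P]$. Apply \eqref{poinc} to $u_S-g_S$, which is the average of $u_S$ over $V$. Together with Lemma \ref{lem:infl}, this gives
\begin{equation}\label{varbound}
\Var\E[G_S|\mathcal P]\le\E|g_S|^2+\int_{\cD}\E|D_zu_S|^2\,\mu(dz)\le C\ell\,T^{114/M-1/250}\le CT^{-1/500},
\end{equation}
because $114/M\le0.00114$.

Let $\Gamma^-$ be the event that $|V_t|<\ell$ and $|Q(t)|\le\Lambda\sqrt{1+|t|}$ on $[-T,0]$. By Lemma \ref{lem:reg} and time reversal, it has probability $1-O(T^{-1})$. A path with these properties meets no line of $\cI\cup\cF$ during $[-T,0]$, so $B\one_{\Gamma^-}$ is $\mathcal P$-measurable. Thus \eqref{varbound} implies
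\[
\big|\E[BG_S]-\E B\,\E G_S\big|\le CT^{-1/1000}.
\]
Finally, by Lemmas \ref{lem:diff} and \ref{lem:reg},
\[
\E\big|G_S-e^{i\xi Q(s)}\big|\le|\xi|\,\E|Q(S)-Q(s)|+\Pr(\tau\le2T)\le C|\xi|T^{0.49}+CT^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The variable $Q(t)$ is symmetric, and $\E Q(t)^4\le Ct^2$ by Lemma \ref{lem:diff}.

\emph{The variance.} Let $\Sigma(t)=\E Q(t)^2$ and $0\le s,t\le T$. Theorem \ref{th:dec} with $\xi=T^{-1/2-1/4000}$ and $B=\sin(\xi Q(-s))$ gives
\[
\big|\E[\sin(\xi Q(-s))\sin(\xi Q(t))]\big|\le CT^{-1/1000}.
\]
Since $|\sin x\sin y-xy|\le x^4+y^4$, stationarity yields
\begin{equation}\label{additive}
|\Sigma(s+t)-\Sigma(s)-\Sigma(t)|=2\big|\E[Q(-s)Q(t)]\big|\le C\xi^{-2}T^{-1/1000}+C\xi^2T^2\le CT^{1-1/2000}.
\end{equation}
Take $s=t$ and sum over dyadic scales. This shows that $\psi(t)=\lim_j2^{-j}\Sigma(2^jt)$ exists and that $|\psi(t)-\Sigma(t)|\le Ct^{1-1/2000}$ for $t\ge1$. By \eqref{additive}, $\psi$ is additive. It is also nonnegative, so $\psi(t)=\sigma^2t$ for some $\sigma\ge0$. This proves \eqref{varrate}.

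Next, take $s=0$ and $t=\lfloor T\rfloor$ in \eqref{cons} and divide by $\sqrt t$. The error tends to zero in probability, and hence in $L^2$, since all terms have bounded fourth moments. The triangle inequality gives
\[
\eta_a-\eta_{-a}\le2a\sigma\le\eta_a+\eta_{-a},\qquad a>0.
\]
Letting $a\to0$ and $a\to\infty$ in \eqref{eta}, we obtain $1/(2m)\le\sigma^2\le m$. These are the stated bounds.

\emph{The Kolmogorov--Smirnov distance.} Let $\chi_s(\lambda)=\E e^{i\lambda Q(s)/\sqrt t}$, and split $[0,t]$ into $k=\lceil t^{1/2000}\rceil$ equal intervals. Applying stationarity and Theorem \ref{th:dec}, with $T=t$, at each division point gives
\[
|\chi_t(\lambda)-\chi_{t/k}(\lambda)^k|\le Ck\big(t^{-1/1000}+|\lambda|t^{-1/100}\big).
\]
Taylor expansion, symmetry and \eqref{varrate} give
\[
\big|\chi_{t/k}(\lambda)^k-e^{-\sigma^2\lambda^2/2}\big|\le k\big|\chi_{t/k}(\lambda)-e^{-\sigma^2\lambda^2/(2k)}\big|\le C\lambda^2(t/k)^{-1/2000}+C\lambda^4/k.
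\]
With $\delta=t^{-1/2500}$, it follows that $|\chi_t(\lambda)-e^{-\sigma^2\lambda^2/2}|\le C(1+\lambda^4)\delta$. This difference is also at most $C\lambda^2$. Esseen's smoothing inequality with cutoff $R\ge1$ bounds the left side of \eqref{ksrate} by
\[
C\int_{-R}^R\frac{|\chi_t(\lambda)-e^{-\sigma^2\lambda^2/2}|}{|\lambda|}\,d\lambda+\frac CR\le C\Big(\delta\log\frac2\delta+\delta R^4+\frac1R\Big).
\]
The choice $R=\delta^{-1/5}$ proves \eqref{ksrate}.

\emph{The process.} By Theorem \ref{th:dec}, the joint characteristic function of finitely many consecutive increments of $Q(T\,\cdot)/\sqrt T$ factorizes as $T\to\infty$. By \eqref{ksrate}, each factor converges to the Gaussian one. So the finite-dimensional distributions converge. Tightness follows from $\E|Q(t)-Q(s)|^4\le C|t-s|^2$ and Kolmogorov's criterion.
\end{proof}

\appendix
\section{Two Computations}

\subsection{The mean of $J(W)$}\label{app:J}

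We show that $\E J(W)^2=\frac12\sum_{k=1}^n1/k$. This is a known formula for the statistical dimension of a cone \cite{ALMT}, and we include a short derivation. Since $\Var J(W)\le1$ by the Gaussian Poincar\'e inequality, it implies $\E J(W)=\beta+O(1)$.

Let $R_k=W(kb)/\sqrt b$, a standard Gaussian random walk. Optimizing over the norm of $f$ in \eqref{Jdef} gives
\[
\tfrac12J(W)^2=\max_{f_1\ge\dots\ge f_n\ge0}\ \sum_j\Big(f_j(R_j-R_{j-1})-\tfrac12f_j^2\Big).
\]
If $k(y)$ is the number of indices with $f_j>y$, the sum equals $\int_0^\infty(R_{k(y)}-yk(y))\,dy$. The smallest maximizer of $k\mapsto R_k-yk$ is nonincreasing in $y$, so we may maximize under the integral:
\[
\tfrac12J(W)^2=\int_0^\infty\max_{0\le k\le n}(R_k-yk)\,dy.
\]
By Kac's formula \cite{Kac} for the expected maximum of a random walk, the integrand has mean $\sum_{k=1}^nk^{-1}\E(R_k-yk)^+$. Finally,
\[
\int_0^\infty\E(R_k-yk)^+\,dy=\frac{\E(R_k^+)^2}{2k}=\frac14.
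\]

\subsection{A Poincar\'e inequality for the fast collisions}\label{app:P}

Let $|f|\le1$, and let $\cE$ be as in \eqref{Edef}. We show that $\Var_\gamma f\le Ce^{\ell^2}\cE(f)+CT^{-3}$. Since $T$ is large, $\ell\ge1$.

Put $h=\kappa\ell$ and $I_j=[(j-\frac12)h,(j+\frac12)h)$. At most $M+3$ of these intervals meet $(-\ell,\ell)$. If $|j-j'|\in\{3,4\}$, then any point of $I_j$ is at distance between $2h$ and $5h$ from any point of $I_{j'}$. A change of variables gives
\begin{equation}\label{step}
\int_{I_j\cap(-\ell,\ell)}\gamma(dV)\,\frac1h\int_{I_{j'}}|f(V)-f(V_1)|^2\,dV_1\le\frac{\cE(f)}{\ell}.
\end{equation}

Fix $j\ne0$ such that $I_j$ meets $(-\ell,\ell)$. Join $j$ to $0$ by moving toward $0$ in steps of $3$ until the modulus is at most $2$, and then following $\pm2\to\mp1\to\pm3\to0$ from the appropriate point. For $j=0$ use $0\to3\to0$. Each such path has at most $M$ steps, and every interval after the first lies in $(-\ell,\ell)$.

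Each interval after the first is either closer to the origin than $I_j$ or contained in $[-\frac72h,\frac72h]$. Since $\frac M2(\frac72h)^2\le\ell^2$, the density of $\gamma$ on it is at least $e^{-\ell^2}$ times the largest density on $I_j$.

Choose an independent uniform point in each interval after the first, telescope $f$ along these points, and apply Cauchy--Schwarz and \eqref{step}. If $\bar f$ is the Lebesgue average of $f$ over $I_0$, we obtain
\[
\int_{I_j\cap(-\ell,\ell)}|f-\bar f|^2\,d\gamma\le M^2e^{\ell^2}\cE(f).
\]
Summing over $j$ and using $\gamma(|V|\ge\ell)\le2T^{-3}$ proves the claim.

\end{document}
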